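# A GEOMETRIC CRITERION FOR IMPULSE CONTROL OF WAVES ON CLOSED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

Wave equations on a closed Riemannian manifold are controlled by a distributed force and by finitely many velocity impulses at given instants, all acting through smooth weights. A condition on broken light rays is shown to be necessary and sufficient for the reachable space to have finite codimension. When it holds at the optimal instants, Pontryagin's maximum principle is valid with a point target. Without first order terms, impulses alone can meet the condition only if all geodesics are closed and their Maslov index is not divisible by four. With a generic stationary damping, suitably timed impulses meet it whenever the usual geometric control condition holds.

## 1. Introduction

In infinite dimensions, the maximum principle with an endpoint constraint needs a qualification, usually that a certain reachable set be finite codimensional [14]. For systems with both continuous and impulse controls, the principle was proved in [23] under such an assumption on the sum of the sets reached by the two kinds of control. It was noted there that finite codimensionality of one summand is enough. This leaves open when the impulses contribute anything, and whether they can do the work alone.

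For continuous controls of waves, the corresponding question is answered by the geometric control condition: every light ray must enter the control region [2, 5, 13, 18]. Its relation to finite codimensionality was established in [15]. For finitely many impulses there are results on approximate controllability of heat equations [16, 17] and on the Schrödinger equation in the whole space [22]. Impulse controls of hyperbolic equations were considered in [12]. Waves known everywhere at two or three instants were studied in explicit geometries in [4, 6], where small denominators appear. We know of no counterpart of the geometric control condition for impulses at given instants.

This paper supplies one, in necessary and sufficient form, on manifolds without boundary. A velocity impulse does not control the rays which cross it. It acts as a mirror and ties each of them to a reflected ray. A ray is then controlled in one of three ways: successive reflections lead it to the continuous control, or amplify it, or close up with a nontrivial phase. Unlike the classical condition, the criterion depends on the first order terms and on conjugate points. For example, suitably timed impulses alone control undamped waves on even dimensional spheres, but no finite set of fixed instants will do on odd dimensional spheres or flat tori. An arbitrarily small variable damping removes the obstruction.

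Reflected characteristics go back to John's work on the Dirichlet problem for the string [11]. Our tools are defect measures [9] and the splitting into half waves used in [7]. Testing an operator along the orbits of an amenable group is the trajectory method of [1], developed for quantised canonical transformations in [20]. The special role of periodic flows is familiar from spectral theory [8, 10]. Two points need further work here: the action need not be topologically free, and invertibility along orbits must be turned into a condition on single broken rays. Both halves of the proof use the fact that $N$ reflections produce only polynomially many rays.

## 2. Control problem

We make the following assumptions.

**(H1)** $M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$. Also $T>0$, $m\ge0$ and $0\le\tau_1<\dots<\tau_m\le T$.

**(H2)** The function $a(t,x)$ and the vector field $B(t,x)$ are smooth on $[0,T]\times M$, and $c\in L^\infty((0,T)\times M)$. They may be complex.

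**(H3)** The weights $b\in C^\infty([0,T]\times M)$ and $b_j\in C^\infty(M)$ are real.

The controlled system is

$$y_{tt}-\Delta y+2\big(ay_t-\langle B,\nabla y\rangle\big)+cy=bu+\sum_{j=1}^m b_j\xi_j\,\delta_{t=\tau_j},\tag{2.1}$$

where $u\in L^2((0,T)\times M)$, $\xi_j\in L^2(M)$, and the metric $\langle\cdot,\cdot\rangle$ is extended bilinearly. The state $(y,y_t)$ is right continuous in $X=H^1(M)\times L^2(M)$, and $y_t$ jumps by $b_j\xi_j$ at $\tau_j$. Let $\mathcal L(u,\xi)$ be the state at time $T$ when the system starts from rest, and let $\mathcal Y$ be the range of $\mathcal L$.

**Problem FC.** Decide when $\mathcal Y$ has finite codimension in $X$.

Let $\phi_t$ be the geodesic flow on the unit cotangent bundle $S^*M$, and let $\gamma_\rho(t)$ be the base point of $\phi_t\rho$. A *ray* is a pair $z=(\epsilon,\rho)\in Z=\{\pm1\}\times S^*M$. Its position at time $t$ is $x_z(t)=\gamma_\rho(\epsilon t)$. Its *amplitude* is

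$$A_t(z)=\exp\int_0^t\big(a+\langle B,\dot x_z\rangle\big)(t',x_z(t'))\,dt'.\tag{2.2}$$

For $1\le j\le m$ set

$$R_jz=(-\epsilon,\phi_{2\epsilon\tau_j}\rho),\qquad \beta_j(z)=b_j(x_z(\tau_j)),\qquad \kappa_j(z)=-\frac{A_{\tau_j}(z)}{A_{\tau_j}(R_jz)}.\tag{2.3}$$

The rays $z$ and $R_jz$ meet at time $\tau_j$ with opposite velocities. The map $R_j$ is an involution, $\beta_j\circ R_j=\beta_j$ and $\kappa_j\circ R_j=1/\kappa_j$.

A *chain* of length $n\ge0$ and type $(j_1,\dots,j_n)$ from $z_0=(\epsilon,\rho)$ is a sequence $z_k=R_{j_k}z_{k-1}$ such that $\beta_{j_k}(z_{k-1})\ne0$ for $1\le k\le n$. Its *shift* and *gain* are

$$s=2\epsilon\sum_{k=1}^n(-1)^{k-1}\tau_{j_k},\qquad \kappa=\prod_{k=1}^n\kappa_{j_k}(z_{k-1}).$$

Thus $z_n=((-1)^n\epsilon,\phi_s\rho)$. A chain describes a broken path $\Gamma$ in $[0,T]\times M$. It leaves $t=0$ along $z_0$, changes to $z_k$ at time $\tau_{j_k}$, and returns to $t=0$ along $z_n$. In these terms,

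$$\kappa=(-1)^n\exp\int_\Gamma\alpha,\qquad \alpha=a\,dt+\langle B,dx\rangle.\tag{2.4}$$

The chain is *closed* if $n$ is even and $\phi_s$ is the identity on a neighbourhood of $\rho$. The case $s=0$ is included. For $s\ge0$, let $\sigma(s,\rho)$ be the number of times in $(0,s]$ conjugate to $0$ along $\gamma_\rho$, counted with multiplicity. Put $\sigma(-s,\rho)=-\sigma(s,\rho)$.

**Condition (G).** From every ray $(\epsilon,\rho)$ there starts a chain with at least one of the following properties:

(i) its last ray meets the continuous control, that is, $b(t,x_{z_n}(t))\neq0$ for some $t\in[0,T]$;

(ii) $|\kappa|>1$;

(iii) it is closed and $\kappa\ne i^{\sigma(s,\rho)}$.

We can now state the main result.

**Theorem 2.1.** *Under (H1)–(H3), $\mathcal Y$ has finite codimension in $X$ if and only if (G) holds.*

For $m=0$ this is the classical criterion. The next three results concern impulses alone. In them

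$$b=0,\qquad b_j=\chi\ \text{ for all } j,\qquad \omega=\{\chi\ne0\},\tag{2.5}$$

and GCC means that every geodesic segment of length $T$ meets $\omega$. The instants are chosen once, independently of the target.

If the geodesic flow is periodic, let $\Theta$ be its least period. By fact (F3) below, $\sigma(\Theta,\rho)$ modulo $4$ does not depend on $\rho$. We write $\sigma(M)$ for this Maslov index.

**Theorem 2.2.** *Assume (H1)–(H3), (2.5), $a=0$ and $B=0$. The following are equivalent.*

(a) *$\mathcal Y$ has finite codimension for some finite set of instants in $[0,T]$.*

(b) *GCC holds, the geodesic flow is periodic, and $\sigma(M)\not\equiv0\pmod4$.*

*If $c$ is independent of $t$, they are also equivalent to $\mathcal Y=X$ for some finite set of instants.*

For the standard metrics the conjugate points are known [3], and we obtain the following table.

| $M$ | $\sigma(\Theta,\rho)$ | impulses suffice under GCC |
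|---|---|---|
| $S^d$ | $2(d-1)$ | exactly for even $d$ |
| $\mathbb{RP}^d$ | $d-1$ | exactly for $d\not\equiv1\pmod 4$ |
| $\mathbb{CP}^n$ | $2n$ | exactly for odd $n$ |
| $\mathbb{HP}^n$ | $4n+2$ | always |

**Theorem 2.3.** *Assume (H1)–(H3) and (2.5), and put $E=\nabla a-\partial_tB$. Suppose that for each ray $z$ there is $t\in(0,T)$ with*

$$x_z(t)\in\omega,\qquad\langle E(t,x_z(t)),\dot x_z(t)\rangle\ne0.\tag{2.6}$$

*Then, for all small $\delta>0$, the instants $\delta\mathbb Z\cap[0,T]$ give $\mathcal Y$ finite codimension. If $a,B,c$ are independent of $t$, finitely many further instants give $\mathcal Y=X$.*

*If GCC holds and $B=0$, then (2.6) holds for an open dense set of stationary dampings $a\in C^\infty(M;\mathbb R)$.*

The impulses of [23] lie in a cone. In the periodic case, a sign constraint costs only more instants and more time.

**Corollary 2.4.** *Assume (2.5) with $\chi\ge0$, and let $a=0$, $B=0$, $c=1$. If (b) of Theorem 2.2 holds, then for some larger $T$ and some finite set of instants, every real state is reached with all $\xi_j\ge0$.*

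We turn to optimal control. Take real coefficients and real states. Replace $cy$ in (2.1) by $F(y)$, where $F\in C^1(\mathbb R)$ has bounded derivative. Let $u(t)$ lie in the closed unit ball of $L^2(M)$, and let the jumps of the state lie in $K=\{0\}\times L^2(\omega)$, with $\omega$ open. The number, instants and sizes of the jumps $k_j\in K$ are free, and both endpoints are fixed. The cost is

$$\int_0^Tf^0\big(t,(y,y_t),u\big)\,dt+\sum_j\ell(\tau_j,k_j),$$

where $f^0$ and $\ell$ satisfy hypotheses (H3) and (H4) of [23].

**Theorem 2.5.** (Maximum principle) *Consider an optimal control with jumps $\bar k_j$ at instants $\bar\tau_j$. Suppose that (G) holds for these instants, with $\{b_j\neq0\}=\omega$. Then there is a pair $(\psi^0,\psi(\cdot))\ne0$, with $\psi^0\le0$, which satisfies the adjoint equation and the Hamiltonian maximum condition* [23, (2.19), (2.20)]*, and for which $\psi(\bar\tau_j)+\psi^0\ell_k(\bar\tau_j,\bar k_j)$ annihilates $K$ for each $j$.*

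**Remark 2.6.** Suppose that (G) fails while $\mathcal Y$ is dense. Then the multiplier rule fails for some target in the linear problem with fixed instants, unconstrained controls and cost $\frac12\|(u,\xi)\|^2$. The argument is standard. The range of $\mathcal L^*$ is not closed, so we can take a control $\bar h$ in its closure but not in it. This control is optimal for the target $\mathcal L\bar h$. The relation $\psi^0\bar h+\mathcal L^*\psi=0$ forces $\psi^0=0$, and then $\psi=0$.

**Remark 2.7.** The two kinds of control can succeed together when each fails alone. Let $b_j=\chi$, with $\omega=\{\chi\neq0\}$ satisfying GCC. Let $\{b\ne0\}=I\times\omega_0$, where $I$ is an arbitrarily short open interval and $\omega_0$ meets every complete geodesic. Section 4 shows that (G) holds for every sufficiently fine grid of instants. On a flat torus with $a=0$ and $B=0$, if $\omega_0$ is not dense and $I$ is short, neither kind of control alone reaches a space of finite codimension.

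## 3. Proof of the criterion

The proof is divided into lemmas. Put $\Lambda=(1-\Delta)^{1/2}$ and $U(t)=e^{-it\Lambda}$. Fix a quantisation $p\mapsto\operatorname{Op}(p)$ of $C^\infty(S^*M)$ by pseudodifferential operators of order zero, with $\operatorname{Op}(1)=I$. We write $\equiv$ for equality modulo compact operators on $L^2(M)$. Three classical facts will be used.

**(F1)** Modulo compact operators, $\operatorname{Op}$ respects products and adjoints, and quantises a function on $M$ as multiplication. By Egorov's theorem, $U(-t)\operatorname{Op}(p)U(t)\equiv\operatorname{Op}(p\circ\phi_t)$.

**(F2)** Every weakly null sequence $f^\nu$ in $L^2(M)$ has a subsequence and a measure $\mu\ge0$ on $S^*M$ such that $\|\operatorname{Op}(p)f^\nu\|^2\to\int|p|^2d\mu$ for all $p$ [9]. Every Dirac mass $\delta_\rho$ arises in this way, and we then say that $f^\nu$ *concentrates at* $\rho$. In that case $\operatorname{Op}(p)f^\nu-p(\rho)f^\nu\to0$, and $U(t)f^\nu$ concentrates at $\phi_t\rho$. Sequences concentrating at different points are asymptotically orthogonal.

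**(F3)** If $\phi_s$ is the identity near $\rho$, then $U(s)\operatorname{Op}(p)\equiv i^{-\sigma(s,\rho)}\operatorname{Op}(p)$ for all $p$ supported close enough to $\rho$. This is the formula for the principal symbol of the wave group [8, 19]. The subprincipal symbol of $\Lambda$ vanishes, so only the Maslov factor remains.

The transposed equation of (2.1) has the form

$$\varphi_{tt}-\Delta\varphi-2\big(a\varphi_t-\langle B,\nabla\varphi\rangle\big)+c'\varphi=0,\tag{3.1}$$

with $c'$ bounded. We solve it in $L^2\times H^{-1}$. Put $\varphi_\pm=\frac12(\varphi\pm i\Lambda^{-1}\varphi_t)$, so that $\varphi=\varphi_++\varphi_-$. Solutions are parametrised by $w=(w_+,w_-)=(\varphi_+(0),\varphi_-(0))\in L^2(M)^2$. Define

$$\mathcal Ow=\big(b\varphi,\ b_1\varphi(\tau_1),\dots,b_m\varphi(\tau_m)\big).$$

**Lemma 3.1.** *If $\mathcal Y$ has infinite codimension, there is a weakly null sequence of unit vectors $w^\nu$ with $\mathcal Ow^\nu\to0$. If it has finite codimension, there is $C$ such that*

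$$\limsup\|w^\nu\|^2\le C\limsup\|\mathcal Ow^\nu\|^2\tag{3.2}$$

*for every weakly null sequence.*

PROOF: Integration by parts gives

$$\int_0^T\!\!\int_M bu\varphi+\sum_j\int_Mb_j\xi_j\varphi(\tau_j)=\Big[\int_M(y_t+2ay)\varphi-\langle\varphi_t,y\rangle_{H^{-1},H^1}\Big]_{t=T}.\tag{3.3}$$

The right side identifies the space of solutions of (3.1) with the dual of $X$. So $\mathcal O$ is the transpose of $\mathcal L$. An operator range of finite codimension is closed. Hence $\mathcal Y$ has finite codimension exactly when $\mathcal O$ has closed range and finite dimensional kernel, that is, when $0$ is not in the essential spectrum of $\mathcal O^*\mathcal O$. Both assertions follow, the first by Weyl's criterion. ∎

Write $A_t^\epsilon=A_t(\epsilon,\cdot)$, and put

$$g(z)=\int_0^T|b(t,x_z(t))A_t(z)|^2dt.$$

A ray meets the continuous control exactly when $g(z)>0$.

**Lemma 3.2.** *Let $w^\nu$ be weakly null. Then for each $t$, with a remainder bounded uniformly in $t$,*

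$$\varphi^\nu(t)=\sum_\epsilon U(\epsilon t)\operatorname{Op}(A^\epsilon_t)w^\nu_\epsilon+o(1)\quad\text{in }L^2(M).\tag{3.4}$$

*Moreover,*

$$\int_0^T\|b\varphi^\nu\|^2dt=\sum_\epsilon\big(\operatorname{Op}(g(\epsilon,\cdot))w_\epsilon^\nu,w_\epsilon^\nu\big)+o(1).\tag{3.5}$$

PROOF: Let $Q(t)$ be a smooth family of pseudodifferential operators of order zero. The derivative of $U(\epsilon t)Q(t)\Lambda^{-1}U(\epsilon t)$ equals $-2i\epsilon\,U(\epsilon t)Q(t)U(\epsilon t)$ plus an operator bounded from $L^2$ to $H^1$, uniformly in $t$. Therefore

$$\int_0^tU(\epsilon t')Q(t')U(\epsilon t')\,dt'\quad\text{is compact.}\tag{3.6}$$

Since $\varphi_t=-i\Lambda(\varphi_+-\varphi_-)$, equation (3.1) becomes

$$\partial_t\varphi_\epsilon+i\epsilon\Lambda\varphi_\epsilon=\operatorname{Op}\big(a+\epsilon\rho(B)\big)\varphi_\epsilon+\operatorname{Op}\big(-a+\epsilon\rho(B)\big)\varphi_{-\epsilon}+C_\epsilon(t)(\varphi_+,\varphi_-).$$

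Here $\rho(B)$ is the value of the covector $\rho$ on $B$, and the $C_\epsilon(t)$ are compact and uniformly bounded.

Put $\tilde\varphi_\epsilon=U(\epsilon t)\operatorname{Op}(A_t^\epsilon)w^\nu_\epsilon$. By (2.2) and (F1), these functions satisfy the same system, apart from compact terms and the term coupling the two signs. The Duhamel integral of the coupling term has the form (3.6), up to a unitary factor and compact terms in the integrand. So the norm $e^\nu(t)$ of $(\varphi^\nu_\epsilon-\tilde\varphi_\epsilon)_\epsilon$ satisfies

$$e^\nu(t)\le r^\nu(t)+C\int_0^te^\nu(t')\,dt',$$

where $r^\nu\to0$ pointwise and boundedly. Gronwall's inequality gives (3.4).

Insert (3.4) in the left side of (3.5). The diagonal terms give the right side by (F1). The cross terms tend to zero by (3.6). ∎

The next lemma expresses the mirror property of an impulse.

**Lemma 3.3.** *Let $w^\nu$ be weakly null with $\mathcal Ow^\nu\to0$. Fix a sign $\epsilon$ and a type of chain, with shift $s$ and final sign $\epsilon'$. Let $V$ be the open set of $\rho$ such that a chain of this type starts from $(\epsilon,\rho)$, and let $\kappa(\rho)$ be its gain. Then*

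$$\operatorname{Op}(p)U(-s)w^\nu_{\epsilon'}-\operatorname{Op}(p\kappa)w_\epsilon^\nu\to0,\qquad p\in C_c^\infty(V).\tag{3.7}$$

PROOF: Apply $U(-\epsilon\tau_j)$ to $b_j\varphi^\nu(\tau_j)\to0$. By (3.4) and (F1),

$$\operatorname{Op}(\beta_jA_{\tau_j})w^\nu_\epsilon+\operatorname{Op}\big(\beta_j\,(A_{\tau_j}\circ R_j)\big)U(-2\epsilon\tau_j)w^\nu_{-\epsilon}\to0,$$

where the symbols are evaluated at $(\epsilon,\cdot)$. Amplitudes never vanish. So where $\beta_j\neq0$ we may divide by the second symbol, which proves (3.7) for length one.

Now suppose that (3.7) holds for some type, and append the index $j$. Let $p$ be supported in the set $V$ of the longer type. Use the case of length one with the sign $\epsilon'$ and the symbol $p\circ\phi_{-s}$, and apply $U(-s)$. This gives

$$\operatorname{Op}(p)U(-s-2\epsilon'\tau_j)w^\nu_{-\epsilon'}-\operatorname{Op}\big(p\,\kappa_j(\epsilon',\phi_s\,\cdot)\big)U(-s)w^\nu_{\epsilon'}\to0.$$

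The induction hypothesis, applied to the second term, completes the step. ∎

Every shift of a chain of length at most $N$ has the form $2\sum_jn_j\tau_j$ with integers $|n_j|\le N$. Hence

$$\text{chains of length at most }N\text{ have at most }(2N+1)^m\text{ different shifts.}\tag{3.8}$$

**Lemma 3.4.** *If (G) holds, then $\mathcal Y$ has finite codimension.*

PROOF: Suppose not, and take $w^\nu$ from Lemma 3.1. Along a subsequence, $w^\nu_\pm$ have measures $\mu_\pm$. Together these form a probability measure $\mu$ on $Z$. Let $S$ be its support. Taking norms in (3.7) gives

$$\mu_{\epsilon'}(\phi_sY)=\int_Y|\kappa|^2d\mu_\epsilon\qquad\text{for Borel sets }Y\subset V.\tag{3.9}$$

In particular, a chain which starts in $S$ stays in $S$.

By (3.5), $g=0$ on $S$. So no chain from $S$ has property (i).

Suppose that a chain from $(\epsilon,\rho)$ has property (iii). For $p$ supported near $\rho$, (3.7) and the adjoint of (F3) give $\operatorname{Op}\big(p(i^{\sigma(s,\rho)}-\kappa)\big)w^\nu_\epsilon\to0$. Hence $(\epsilon,\rho)\notin S$.

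It follows from (G) that every ray of $S$ starts a chain with property (ii). This property is open and $S$ is compact. So there are $N$ and $\theta>1$ such that each ray of $S$ starts a chain of length at most $N$ with $|\kappa|>\theta$. By concatenation, for each $k\ge1$ it starts a chain of length at most $kN$ with $|\kappa|>\theta^k$.

Order the finitely many types of length at most $kN$, and assign to each ray of $S$ the first type which gives such a chain. Group the rays according to their sign and the final sign and shift of the assigned chain. By (3.8), this divides $S$ into at most $4(2kN+1)^m$ Borel sets $Y$.

On each $Y$, the last ray is given by a single injective map $(\epsilon,\rho)\mapsto(\epsilon',\phi_s\rho)$. Apply (3.9) to the part of $Y$ belonging to each type. The images of these parts are disjoint, so $\theta^{2k}\mu(Y)\le1$. Summing over $Y$ gives

$$\theta^{2k}\le4(2kN+1)^m,$$

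which is false for large $k$. ∎

For the converse we superpose wave packets along chains. On a closed geodesic different packets may overlap, and the next lemma separates them as far as possible. For $\rho\in S^*M$, let $P$ be the group of all $q\in\mathbb R$ such that $\phi_q$ is the identity near $\rho$.

**Lemma 3.5.** *Let $D\subset\mathbb R\setminus P$ be finite. There are points $\rho'$ arbitrarily close to $\rho$ with $\phi_q\rho'\neq\rho'$ for all $q\in D$.*

PROOF: Elements $q$ with $\phi_q\rho\ne\rho$ impose no condition near $\rho$. We may therefore assume that $\rho$ has a least period $q_0>0$ and that $D\subset q_0\mathbb Z$. Note that $P\subset q_0\mathbb Z$.

If $P=\{0\}$, let $q_1\ne0$ be a common integer multiple of the elements of $D$. There are points arbitrarily close to $\rho$ which $\phi_{q_1}$ moves, and any of them will do.

If $P\neq\{0\}$, the germ of $\phi_{q_0}$ at its fixed point $\rho$ has finite order. It is therefore linear in suitable local coordinates (Bochner's averaging argument). For $q\in D$, the germ $\phi_q$ is a power of it other than the identity, so its fixed points form a proper subspace. Choose $\rho'$ outside these finitely many subspaces. ∎

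Now suppose that (G) fails at the ray $z=(\epsilon_0,\rho)$. Let $\mathcal C$ be the set of pairs $v=(\epsilon,s)$ which occur as the final sign and the shift of a chain from $z$. Put

$$z_v=(\epsilon,\phi_s\rho),\qquad R_jv=(-\epsilon,s+2\epsilon\tau_j).$$

**Lemma 3.6.** *We have $g(z_v)=0$ on $\mathcal C$. There is a function $h:\mathcal C\to\mathbb C$ with $h(\epsilon_0,0)=1$ and $|h|\le1$, such that:*

(a) *if $v\in\mathcal C$ and $\beta_j(z_v)\ne0$, then $R_jv\in\mathcal C$ and $A_{\tau_j}(z_v)h(v)+A_{\tau_j}(R_jz_v)h(R_jv)=0$;*

(b) *if $(\epsilon,s)$ and $(\epsilon,s+q)$ lie in $\mathcal C$, with $q\in P$, then $h(\epsilon,s+q)=i^{\sigma(q,\rho)}h(\epsilon,s)$.*

PROOF: The first assertion holds because no chain from $z$ has property (i).

Take two chains from $z$ with the same final sign, with shifts $s+q$ and $s$, where $q\in P$. They end at the same ray. The first, followed by the reverse of the second, is a closed chain from $z$. Its shift is $q$, and its gain is the quotient of the two gains. Since (iii) fails, this quotient is $i^{\sigma(q,\rho)}$.

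The case $q=0$ shows that the gain of a chain depends only on $v$. Call it $h(v)$. The general case is (b). Property (a) is the definition of $\kappa_j$, and $|h|\le1$ because (ii) fails. ∎

COMPLETION OF THE PROOF OF THEOREM 2.1: By Lemma 3.4, it remains to show that (3.2) is impossible when (G) fails. Assume that (3.2) holds.

Identify two pairs of $\mathcal C$ if they have the same sign and their shifts differ by an element of $P$. The ray $z_v$ and the number $|h(v)|$ depend only on the class of $v$, and $R_j$ respects the identification. Let $\mathcal C_N$ be the set of classes reached by chains of length at most $N$, and put

$$H_N=\sum_{v\in\mathcal C_N}|h(v)|^2.$$

By (3.8) and Lemma 3.6,

$$1\le H_N\le2(2N+1)^m.\tag{3.10}$$

Fix $N\ge1$, and choose in $\mathcal C$ one representative of each class in $\mathcal C_N$. By Lemma 3.5, there is $\rho'$ as close to $\rho$ as we wish such that the rays $z'_v=(\epsilon,\phi_s\rho')$ of these representatives are distinct. Let $f^\nu$ concentrate at $\rho'$, and define

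$$w^\nu_\epsilon=\sum_{v=(\epsilon,s)\in\mathcal C_N}h(v)U(s)f^\nu.$$

This sequence is weakly null. By (F2) and (3.5),

$$\|w^\nu\|^2\to H_N,\qquad\int_0^T\|b\varphi^\nu\|^2dt\to\sum_{v\in\mathcal C_N}g(z'_v)|h(v)|^2.\tag{3.11}$$

The last sum tends to zero as $\rho'\to\rho$. By (3.4),

$$b_j\varphi^\nu(\tau_j)=\sum_{v=(\epsilon,s)\in\mathcal C_N}(\beta_jA_{\tau_j})(z'_v)\,h(v)\,U(s+\epsilon\tau_j)f^\nu+o(1).\tag{3.12}$$

Replace $z_v'$ by $z_v$ in the coefficients. The error tends to zero as $\rho'\to\rho$, uniformly in $\nu$. The terms with $\beta_j(z_v)=0$ then disappear.

By Lemma 3.6(b) and (F3), changing the representative of a class changes its term by $o(1)$, provided that $\rho'$ is close to $\rho$. Only finitely many such changes will be made.

Suppose that $\beta_j(z_v)\ne0$ and that the class of $R_jv$ lies in $\mathcal C_N$. Represent that class by $R_jv$. The terms of $v$ and $R_jv$ are then multiples of the same vector $U(s+\epsilon\tau_j)f^\nu$, and they cancel by Lemma 3.6(a). Since $R_j$ is an involution, the cancelling pairs are disjoint.

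Every term which remains belongs to $\mathcal C_N\setminus\mathcal C_{N-1}$. The remaining terms of a given sign are asymptotically orthogonal, and $\beta_jA_{\tau_j}$ is bounded on $Z$. So the squared norm of their sum is at most $C(H_N-H_{N-1})+o(1)$, with $C$ independent of $N$ and $\rho'$.

Insert this bound and (3.11) in (3.2), and let $\rho'\to\rho$. We obtain

$$H_N\le C'(H_N-H_{N-1}),\qquad N\ge1,$$

with $C'>1$ independent of $N$. Thus $H_N\ge(1-1/C')^{-N}$, which contradicts (3.10). ∎

## 4. Proofs of the consequences

We begin with two lemmas in which $b_j=\chi$ and $\omega=\{\chi\ne0\}$ satisfies GCC.

**Lemma 4.1.** *Take the instants $\delta\mathbb Z\cap[0,T]$, with $\delta$ small. From every ray there start chains of length two with shifts $2\delta$ and $-2\delta$.*

PROOF: By compactness of $Z$, there is $\eta>0$ such that each ray $z$ has a time $t\in[\eta,T-\eta]$ at which the ball of radius $\eta$ about $x_z(t)$ lies in $\omega$. Let $4\delta<\eta$, and let $\tau_j$ be an instant within $\delta$ of $t$. Then $z$ is in $\omega$ at time $\tau_j$, and $R_jz$ is in $\omega$ at times $\tau_{j\pm1}$. Use the types $(j,j\pm1)$. ∎

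**Lemma 4.2.** *Let $a,B,c$ be independent of $t$. If $\mathcal Y$ has finite codimension for some instants, then finitely many further instants give $\mathcal Y=X$.*

PROOF: We use the compactness and uniqueness argument of [2]. Let $\mathcal N_{T'}$ be the space of solutions of (3.1) which vanish on $(0,T')\times\omega$. For $T'\le T$ close to $T$, GCC still holds. So $\mathcal N_{T'}$ is finite dimensional, by Theorem 2.1 with $m=0$ and $b=\chi$.

These spaces decrease as $T'$ increases, so they coincide on some interval $T_1\le T'\le T_2$ with $T_1<T_2\le T$. Then $\mathcal N_{T_2}$ is invariant under small forward time translations, and hence under all forward translations. If it were nonzero, it would contain a nonzero solution $e^{\lambda t}\varphi_0(x)$. But $\varphi_0$ would solve a second order elliptic equation and vanish on $\omega$, contrary to unique continuation. Hence $\mathcal N_T=\{0\}$.

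Consequently, each nonzero element of the finite dimensional space $\ker\mathcal O$ has $\chi\varphi(\tau)\ne0$ for some $\tau\in(0,T)$. Adding this instant lowers the dimension of the kernel. After finitely many steps, $\mathcal Y$ is closed and dense. ∎

PROOF OF THEOREM 2.2: Here every gain is $(-1)^n$ and $b=0$. So (G) says that every ray starts a closed chain with $\sigma(s,\rho)\not\equiv0\pmod4$. Such a chain has $s\ne0$ and $n\ge2$.

Assume (a). Each ray is then in $\omega$ at one of the instants, which gives GCC. Also every geodesic is closed. By Wadsley's theorem [21] (see also [3]), the geodesics have a common period. The flow is thus a circle action on the connected manifold $S^*M$, and it preserves an averaged Riemannian metric. An isometry which is the identity on an open set is the identity. So the shift of a closed chain is $k\Theta$ for some integer $k$. By (F3), $\sigma(k\Theta,\rho)\equiv k\sigma(M)\pmod4$. Hence $\sigma(M)\not\equiv0\pmod 4$.

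Assume (b), and take $\delta=\Theta/(2N)$ with $N$ large. Applying Lemma 4.1 $N$ times gives, from every ray, a closed chain with shift $\Theta$ and gain $1$. It has property (iii), so (a) holds. The last assertion follows from Lemma 4.2. ∎

Lemma 4.1 also proves the assertion about (G) in Remark 2.7. It connects $(\epsilon,\rho)$ with $(\epsilon,\phi_{2k\delta}\rho)$ for every $k\in\mathbb Z$. At time $t$ the latter ray is at $\gamma_\rho(2k\delta+\epsilon t)$. If $2\delta<|I|$, the numbers $2k\delta+\epsilon t$ with $t\in I$ cover $\mathbb R$. So one of these rays meets $I\times\omega_0$.

PROOF OF THEOREM 2.3: By compactness, there is $\eta>0$ such that for each ray $z=(\epsilon,\rho)$, the time $t$ in (2.6) can be chosen as in the proof of Lemma 4.1, with in addition $|\langle E,\dot x_z\rangle|\ge\eta$ at that time. Let $4\delta<\eta$, and let $\tau_j$ be within $\delta$ of $t$.

Consider the type $(j,j+1,j,j-1)$, whose shift is zero. Parametrise the surface over $\gamma_\rho$ by $(t,r)\mapsto(t,\gamma_\rho(r))$, and put $r_0=\epsilon\tau_j$. The four reflections occur at

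$$(\tau_j,r_0),\quad(\tau_j+\delta,r_0-\epsilon\delta),\quad(\tau_j,r_0-2\epsilon\delta),\quad(\tau_j-\delta,r_0-\epsilon\delta).$$

All four points lie over $\omega$, so we have a closed chain. They are the vertices of a square of area $2\delta^2$. On the surface, $d\alpha=\langle E,\dot\gamma_\rho\rangle\,dr\wedge dt$. By (2.4) and Stokes' formula,

$$\kappa=\exp\big(\pm2\delta^2\langle E(t,x_z(t)),\dot x_z(t)\rangle+O(\delta^3)\big),$$

uniformly in $z$. For small $\delta$ this differs from $1=i^{\sigma(0,\rho)}$, so (G) holds. Since (2.6) implies GCC, Lemma 4.2 gives the second assertion.

Now let $B=0$ and $a=a(x)$, and assume GCC. The uniform bound $\eta$ shows that (2.6) is an open condition on $a$. For density, put

$$J_\rho(a)=\big((a\circ\gamma_\rho)^{(k)}(0)\big)_{1\le k\le2d}\in\mathbb R^{2d}.$$

Geodesics are locally embedded, so each linear map $J_\rho$ is onto. By compactness, there is a finite dimensional space $\mathcal E\subset C^\infty(M;\mathbb R)$ on which all of them are onto. Given $a$, the set

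$$\{(\rho,e)\in S^*M\times\mathcal E:\ J_\rho(a+e)=0\}$$

is then a manifold of dimension $\dim\mathcal E-1$. Its projection to $\mathcal E$ has measure zero. For $e$ outside this projection, $a+e$ is constant on no geodesic segment. Together with GCC this gives (2.6). ∎

PROOF OF COROLLARY 2.4: Here $\varphi(t)=U(t)w_++U(-t)w_-$, and we consider real solutions. Theorem 2.2 provides instants with

$$\|w\|\le C\sum_j\|\chi\varphi(\tau_j)\|.\tag{4.1}$$

By (F3), $U(\Theta')\equiv-I$ for $\Theta'=\Theta$ or $\Theta'=2\Theta$. So $\varphi(\tau_j)+\varphi(\tau_j+\Theta')$ depends compactly on $w$. Let $t_1,\dots,t_{2m}$ list the numbers $\tau_j$ and $\tau_j+\Theta'$. Writing $f^+$ for the positive part, we get

$$\|w\|\le C\sum_{k\le2m}\|(\chi\varphi(t_k))^+\|+\|\mathcal Kw\|,$$

with $\mathcal K$ compact. Extend the list to a sequence dense in $[0,\infty)$. We claim that for some $n$,

$$\|w\|\le n\sum_{k\le n}\|(\chi\varphi(t_k))^+\|.\tag{4.2}$$

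Otherwise, choose a unit vector violating (4.2) for each $n$, and let $w$ be a weak limit point. Then $\|\mathcal Kw\|\ge1$, and $\chi\varphi(t)\le0$ for all $t\ge0$. The function $\int_M\chi\varphi(t)$ is almost periodic, and it has mean zero since $\Lambda\ge1$. Being nonpositive on $[0,\infty)$, it vanishes there. Hence $\chi\varphi=0$, and $w=0$ by (4.1). This is a contradiction.

Take $T$ larger than $t_1,\dots,t_n$. The states reached with $\xi_k\ge0$ and $\|\xi_k\|\le n$ form a weakly compact convex set. By (3.3), its support function is the right side of (4.2). It therefore contains a ball about the origin, and scaling finishes the proof. ∎

PROOF OF THEOREM 2.5: Write the equation as a first order system in the Hilbert space $X$, with the free wave group as semigroup. The map $y\mapsto F(y)$ is continuously Fréchet differentiable from $H^1$ to $L^2$, with bounded derivative, because $H^1\subset L^p$ for some $p>2$. So the standing hypotheses of [23] hold.

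Let $G$ be the evolution operator of the equation linearised along the optimal state $\bar y$. Let $\mathcal R$ be the set of its final states produced from rest by the forces $b(u-\bar u)$, with $u$ admissible. For fixed endpoints, [23, Theorem 2.1] gives the stated conclusions provided that the convex set

$$\mathcal S=\mathcal R+\sum_jG(T,\bar\tau_j)K$$

is finite codimensional. For this it is enough that $\mathcal S$ have nonempty interior in a closed affine subspace of finite codimension which contains it.

The linearised equation is (2.1) with $c=F'(\bar y)$, and (G) does not involve $c$. By Theorem 2.1, its real reachable space $\mathcal Y$ is closed and of finite codimension. Hence $\mathcal Y$ is the range of $\mathcal L\mathcal L^*$. The range of $\mathcal L^*$ consists of the controls $\mathcal Ow$, whose first component is continuous in time with values in $L^2(M)$. So $\mathcal L$ maps $L^\infty(0,T;L^2(M))\times L^2(M)^m$ onto $\mathcal Y$.

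By the open mapping theorem, $\mathcal S$ contains a ball of $\mathcal Y$ centred at $-\mathcal L(\bar u,0)$. The affine hull of $\mathcal S$ is then a finite dimensional extension of $\mathcal Y$, so it is closed and of finite codimension. Being convex, $\mathcal S$ has nonempty interior in it. ∎
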